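\documentclass[11pt]{article}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sd}{\mathbb{S}^d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{The critical window and uniform collapse in the deep limit\\ of wide stable neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
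We study, as the depth $L$ grows, the isotropic $\alpha$-stable random fields on the sphere that arise as wide limits of neural networks with heavy-tailed weights. We assume that $1<\alpha<2$, that the activation is smooth, bounded and strictly increasing, that the biases are non-zero, and that the scale is the same in all layers. The regime is decided by the minimum over $s\in(\alpha,2]$ of an explicit fractional moment $\lambda(s)$. Suppose that the critical point is frozen, meaning that the minimum is attained at some $s<2$; for every $\alpha$, this holds for the hyperbolic tangent with large gain. We prove that at criticality the distance between two outputs is $\exp(-(c_1+o(1))L^{1/3})$, and that at distance $\eps$ above criticality it levels off at $\exp(-(c_2+o(1))\eps^{-1/2})$. The constants are explicit, and so is the crossover between the two laws. Thus the power laws of Gaussian networks are replaced by a transition of infinite order. We also prove that, whenever the minimum is smaller than one, frozen or not, the field collapses to a constant uniformly on the sphere, in every dimension.
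\end{abstract}

\section{Introduction}
When the widths of a random neural network tend to infinity, its output becomes a random field whose law is obtained by iterating one fixed map, once for each layer. For Gaussian weights this map is a scalar function $\kappa$ acting on correlations, and the effect of depth depends on $\kappa'(1)$ \cite{Poole,Schoenholz,DMSV}. Di Lillo, Macci and Pacchiarotti \cite{DMP} examined how the field degenerates on the sphere $\Sd$, once its value at the North Pole or its average has been subtracted. For $\kappa'(1)<1$ they obtained limit theorems in $C(\Sd)$, so that depth erases the input uniformly. For $\kappa'(1)=1$ they showed that the finite-dimensional distributions follow a power law in the depth, and that the functional theorems fail. They named non-Gaussian models as a direction for further work.

The basic non-Gaussian wide limit comes from $\alpha$-stable weights \cite{Neal,FFP,Jung}. It is well understood at fixed depth, and its behaviour at large depth was raised as a question in \cite[Section~4.3]{FFP}. Heavy-tailed networks have been studied by mean-field and finite-size arguments in \cite{QWG,XMK}. The closest work is the recent preprint \cite{Levy}, on infinitesimal perturbations in L\'evy networks with $\tanh$ activation. It contains the fractional path moment that we call $\lambda(s)$, and it expresses the linear growth rate through a minimum over $s$. Neither this function nor the resulting linear stability criterion is claimed as new here.

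Linear stability does not answer the two questions treated in \cite{DMP}. The first is what happens at the critical point, where the decay is governed by nonlinear effects. The second is whether the collapse is uniform in the input. For stable fields there is no covariance recursion from which either answer could be read.

In this paper we address both questions, for $1<\alpha<2$, sigmoidal activations and calibrated networks with biases. Theorem~\ref{th:window} concerns a \emph{frozen} critical point, one where $\lambda$ is minimal at some $s_*<2$. Let $\Delta_L$ be the scale of the difference of two outputs, and let $\eps\ge0$ measure the distance from criticality. We prove that $\log(1/\Delta_L)$ is asymptotic to the solution of
\[
s_*\frac{dK}{dL}=\frac{\pi^2\varsigma^2}{2K^2}-\eps,\qquad \varsigma^2=(\log\lambda)''(s_*),
\]
as $L\to\infty$ and $\eps\to0$ in any manner. This gives a stretched exponential law at criticality, an essential singularity of the order parameter, and a depth scale $\eps^{-3/2}$. Theorem~\ref{th:uniform} shows that the collapse is uniform on $\Sd$ throughout the low-disorder regime, for every $d$. To the best of our knowledge both results are new.

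Laws of the first kind are known for branching random walks with a barrier \cite{Kesten,BD,FZ,GHS,AJ}. They are also familiar in the physics of the Anderson transition on trees \cite{Zirnbauer}, and the term ``frozen'' refers to the transition in \cite{DS}. We borrow from this literature the idea of confining a random walk to a strip. The network, however, has no barrier: its recursion is nonlinear, has signed weights, and comes with no comparison principle. We produce the barrier by repeatedly straightening a path between the two inputs in the coordinates of the Mazur map \cite{BL}. For the uniform result, the two-point estimate controls moments of order at most two, which is not enough for Kolmogorov's criterion when $d\ge2$. We construct instead random envelopes of the field, whose probability of failure is essentially squared at each stage.

The paper is organized as follows. Section~\ref{sec:prel} introduces the model and its three regimes. The critical window is described in Section~\ref{sec:fdd}, and the functional result in Section~\ref{sec:func}. Section~\ref{sec:high} treats the high-disorder regime. The proofs are collected in Appendix~\ref{app}.

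\section{Preliminaries}\label{sec:prel}
\subsection{Stable random variables}
Fix $\alpha\in(1,2)$. Let $Z$ satisfy $\E e^{itZ}=e^{-|t|^\alpha}$. Its density $p$ is positive and bounded, and it is of order $|z|^{-1-\alpha}$ at infinity. A variable distributed as $\Delta Z$ is said to have \emph{scale} $\Delta$. The L\'evy measure of $Z$ is
\[
\Pi(du)=c_\alpha|u|^{-1-\alpha}du,\qquad c_\alpha=\pi^{-1}\Gamma(1+\alpha)\sin(\pi\alpha/2).
\]
We use the following standard facts; see \cite{ST,LP,vBE}.
\begin{itemize}
\item \emph{Series representation.} Let $(u_i)$ be a Poisson process with intensity $\Pi$, listed by decreasing modulus. Let $Y_i$ be i.i.d.\ random vectors, independent of $(u_i)$, with $\E\|Y_1\|^\alpha<\infty$. Then $\sum_iu_iY_i$ converges almost surely and has characteristic function $\exp(-\E|\langle\theta,Y_1\rangle|^\alpha)$. The signs of the $u_i$ are i.i.d., symmetric and independent of the moduli. Moreover $\E|u_1|<\infty$, and $\E u_j^2\le Cj^{-2/\alpha}$ for $j\ge3$.
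\item \emph{Mecke's formula.} For a Poisson process $\mathcal U$ with intensity $\Pi$ and $\phi\ge0$, one has $\E\sum_{u\in\mathcal U}\phi(u,\mathcal U\setminus\{u\})=\int\E\phi(u,\mathcal U)\,\Pi(du)$. The same holds with i.i.d.\ marks.
\item \emph{Stable integrals.} For a finite measure $m$ there is a bounded linear map $I:L^\alpha(m)\to L^1(\Prob)$ such that $I(f)$ has scale $\|f\|_\alpha$.
\item \emph{The von Bahr--Esseen inequality.} For independent centered $Y_i$ and $1\le s\le2$, one has $\E|\sum Y_i|^s\le2\sum\E|Y_i|^s$.
\end{itemize}

\subsection{Random neural networks}
For $x\in\Sd$, $d\ge1$, consider the network
\[
Z_{0,i}(x)=\langle W^{(0)}_i,x\rangle+b^{(0)}_i,\qquad
Z_{\ell,i}(x)=m_\ell^{-1/\alpha}\sum_{j=1}^{m_\ell}W^{(\ell)}_{ij}\sigma(Z_{\ell-1,j}(x))+b^{(\ell)}_i ,
\]
with independent parameters. The weights $W^{(\ell)}_{ij}$, $\ell\ge1$, have scale $\Gamma_W^{1/\alpha}$, and the biases have scale $\Gamma_b^{1/\alpha}$. The vectors $W_i^{(0)}$ are rotation invariant, with characteristic function $\exp(-(1-\Gamma_b)\|\theta\|^\alpha)$. Throughout the paper we impose the following condition.

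\begin{assumption}\label{ass}
The activation $\sigma$ is bounded and of class $C^2$, with $\sigma'>0$ and with $\sigma',\sigma''$ bounded. The network is calibrated and has non-zero biases:
\[
\Gamma_b+\Gamma_W\,\E|\sigma(Z)|^\alpha=1,\qquad \Gamma_b>0,\quad\Gamma_W>0 .
\]
\end{assumption}

We call $\Gamma_W$ \emph{admissible} if $0<\Gamma_W<1/\E|\sigma(Z)|^\alpha$; it then determines $\Gamma_b$. Let the widths tend to infinity, one layer at a time. By the law of large numbers, applied to the conditional characteristic function, $Z_{L,1}$ converges in finite-dimensional distributions to the field $T_L$ defined by $T_0=Z_{0,1}$ and
\begin{equation}\label{eq:rec}
\E\exp\Big(i\sum_j\theta_jT_{L+1}(x_j)\Big)=\exp\Big(-\Gamma_b\Big|\sum_j\theta_j\Big|^\alpha-\Gamma_W\E\Big|\sum_j\theta_j\sigma(T_L(x_j))\Big|^\alpha\Big).
\end{equation}
The same recursion is obtained in \cite{FFP} for widths growing jointly, with i.i.d.\ weights in the first layer. We take \eqref{eq:rec} as our definition. Each $T_L$ is isotropic, and $T_L(x)$ has the law of $Z$. We always use the continuous version of $T_L$ provided by Lemma~\ref{lem:holder}. We write $N$ for the North Pole, $\overline T_L$ for the spherical average of $T_L$, and
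\[
\Delta_L(x,y)\ \text{ for the scale of }\ T_L(x)-T_L(y).
\]

\subsection{Three regimes}
For $\alpha<s<1+\alpha$, define
\begin{equation}\label{eq:lambda}
\lambda(s)=\Gamma_W\,c_\alpha\int_\R\sigma'(\xi)^s\,|\sigma(\xi)|^{\alpha-s}\,\E|\xi-Z|^{s-1-\alpha}\,d\xi .
\end{equation}

\begin{lemma}\label{lem:lambda}
The function $\lambda$ is finite, smooth and strictly log-convex, and $\lambda(s)\to\infty$ as $s\downarrow\alpha$.
\end{lemma}

Hence $\lambda$ has a unique minimizer $s_*$ on $(\alpha,2]$. Since $\lambda$ is proportional to $\Gamma_W$, the quantities
\[
s_*,\qquad \varsigma^2=(\log\lambda)''(s_*),\qquad \Gamma_c=\Gamma_W/\lambda(s_*)
\]
depend only on $\alpha$ and $\sigma$. The number $\lambda(s_*)=\Gamma_W/\Gamma_c$ takes the place of $\kappa'(1)$. We speak of the \emph{low-disorder} regime if $\Gamma_W<\Gamma_c$, the \emph{critical} regime if $\Gamma_W=\Gamma_c$, and the \emph{high-disorder} regime if $\Gamma_W>\Gamma_c$. The critical regime corresponds to the sparse regime of \cite{DMSV,DMP}. We call the critical point \emph{frozen} if $s_*<2$, or equivalently $\lambda'(2)>0$.

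\begin{lemma}\label{lem:pointwise}
There is a constant $C$ such that $\Delta_L(x,y)\le C\lambda(s_*)^{L/s_*}$ for all $L,x,y$.
\end{lemma}

\section{Results for finite-dimensional distributions}\label{sec:fdd}
Put $a=\pi^2\varsigma^2/2$. For $\eps\ge0$ and real $L\ge0$, let $K_\eps(L)\in[0,\sqrt{a/\eps}\,)$ be the solution $K$ of
\begin{equation}\label{eq:K}
L=\int_0^{K}\frac{s_*\,z^2}{a-\eps z^2}\,dz .
\end{equation}
The function $K_\eps$ is increasing and concave, and $s_*K_\eps'=a/K_\eps^2-\eps$.

\begin{theorem}\label{th:window}
Let Assumption~\ref{ass} hold. Suppose that $s_*<2$ and that $\Gamma_c$ is admissible, and take $\Gamma_W=e^\eps\Gamma_c$ with $\eps\ge0$. Then, for all $x\neq y$,
\begin{equation}\label{eq:window}
\lim_{L\to\infty,\ \eps\to0}\ \frac{\log\Delta_L(x,y)}{K_\eps(L)}=-1 ,
\end{equation}
with no relation imposed between $L$ and $\eps$. The upper bound on $\Delta_L(x,y)$ is uniform in $x$ and $y$. In particular:
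\begin{itemize}
\item at the critical point, as $L\to\infty$,
\[
\Delta_L(x,y)=\exp\Big\{-(1+o(1))\Big(\frac{3\pi^2\varsigma^2}{2s_*}\,L\Big)^{1/3}\Big\};
\]
\item as $\eps\downarrow0$, both $\liminf_L\Delta_L(x,y)$ and $\limsup_L\Delta_L(x,y)$ are equal to
\[
\exp\Big\{-(1+o(1))\frac{\pi\varsigma}{\sqrt{2\eps}}\Big\}.
\]
\end{itemize}
\end{theorem}

By \eqref{eq:K}, one law turns into the other at depths of order $\eps^{-3/2}$. The theorem also identifies the speed of the large deviation principle (LDP) at criticality, for both centerings of \cite{DMP}. In the Gaussian case that speed is $L^{1/(\rho-1)}$, where $\rho$ is the regularity index of $\kappa$, and the distance decays like a power of $L$.

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{th:window}, let $\Gamma_W=\Gamma_c$ and $x\ne N$. Then each of the sequences $\{T_L(x)-T_L(N)\}_L$ and $\{T_L(x)-\overline T_L\}_L$ satisfies the LDP on $\R$ with speed $L^{1/3}$. The rate function, which is not good, equals $0$ at the origin and $\alpha(3\pi^2\varsigma^2/(2s_*))^{1/3}$ elsewhere.
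\end{corollary}

The hypothesis $s_*<2$ cannot be removed.

\begin{proposition}\label{prop:unfrozen}
Let Assumption~\ref{ass} hold, with $\Gamma_W=\Gamma_c$ and $\lambda'(2)<0$. Then there is $C$ such that, for $x\ne y$, one has $\Delta_L(x,y)\ge L^{-C}$ for all large $L$.
\end{proposition}

\subsection{Some examples}
\begin{example}[Large gain]
Fix any $\alpha\in(1,2)$ and let $\sigma(\xi)=\tanh(r\xi)$. The substitution $z=r\xi$ gives
\[
\frac{\lambda(s)}{\Gamma_W}=c_\alpha r^{s-1}\int_\R(\cosh z)^{-2s}\,|\tanh z|^{\alpha-s}\,\E|z/r-Z|^{s-1-\alpha}\,dz .
\]
As $r\to\infty$, the integral tends to a finite positive limit for each $s\in(\alpha,2]$. Thus $\lambda(s)<\lambda(2)$ for fixed $s<2$ and large $r$, so that $s_*<2$. Keeping only $z\in[1,2]$ shows that $\Gamma_c\le Cr^{1-\alpha}$. Since every $\Gamma_W<1$ is admissible, Theorem~\ref{th:window} applies for all large $r$.
\end{example}

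\begin{example}[Nearly Gaussian weights]
Let $\sigma=\tanh$ and $\alpha\uparrow2$. Then $c_\alpha\to0$, so $\lambda(5/2)/\Gamma_W\to0$. On the other hand $c_\alpha|u|^{1-\alpha}du\to2\delta_0$ vaguely, and $\lambda(2)/\Gamma_W\to2\E\sigma'(G)^2$, where $G$ is centered normal with variance $2$. By convexity, $\lambda'(2)<0$ for $\alpha$ close to $2$. The strict Poincar\'e inequality $\E\sigma(G)^2<2\E\sigma'(G)^2$ shows that $\Gamma_c$ is then admissible. Hence Proposition~\ref{prop:unfrozen} applies.
\end{example}

\section{Functional results}\label{sec:func}
We now turn to the whole field. No condition on $s_*$ is needed in this section.

\begin{theorem}\label{th:uniform}
Let Assumption~\ref{ass} hold, with $\Gamma_W<\Gamma_c$. Then, for every $d\ge1$ and every $\gamma<1/2$,
\[
\E\sup_{x,y\in\Sd}|T_L(x)-T_L(y)|\le\exp(-L^\gamma)\qquad\text{for all large }L .
\]
In particular $T_L-T_L(N)$ and $T_L-\overline T_L$ tend to zero in probability in $C(\Sd)$.
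\end{theorem}

One might expect the contrary. A stable network contains arbitrarily large weights, and in high dimension some input could exploit many of them at once. This would create a range of parameters with pointwise but not uniform collapse. The theorem shows that no such range exists below $\Gamma_c$.

\begin{remark}
We do not claim that the rate in Theorem~\ref{th:uniform} is optimal; we expect it to be exponential. We also leave open uniform collapse exactly at $\Gamma_c$, the precise critical decay when $s_*=2$, and the case $\alpha\le1$.
\end{remark}

\section{Some remarks on the high-disorder regime}\label{sec:high}
The lower bound behind Theorem~\ref{th:window} also shows that Theorem~\ref{th:uniform} does not extend above $\Gamma_c$.

\begin{proposition}\label{prop:high}
Let Assumption~\ref{ass} hold, with $\Gamma_W>\Gamma_c$. Then there is $c>0$ such that $\liminf_L\Delta_L(x,y)\ge c$ for all $x\ne y$.
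\end{proposition}

The constant does not depend on $\|x-y\|$, so the centered fields are not tight in $C(\Sd)$. Thus $\Gamma_c$ is the threshold for uniform collapse in every dimension.

\appendix
\section{Proofs}\label{app}
From now on $s=s_*$ and $\lambda=\lambda(s_*)$, unless stated otherwise. The constants $c,C>0$ may change from line to line. They are uniform for $\Gamma_W$ in compact subsets of the admissible range.

\subsection{Proof of Lemma~\ref{lem:lambda}, and a branching random walk}
Define a measure $n$ on $(0,\infty)$ by
\begin{equation}\label{eq:n}
\int\phi\,dn=\Gamma_W\iint\phi\Big(\frac{|u|\sigma'(\xi)}{|\sigma(\xi)|}\Big)|\sigma(\xi)|^\alpha p(\xi-u)\,\Pi(du)\,d\xi .
\end{equation}
Then $\lambda(r)=\int A^r\,n(dA)$. For $\alpha<r<1+\alpha$ the function $\xi\mapsto\E|\xi-Z|^{r-1-\alpha}$ is bounded, because $p$ is bounded. Moreover
\[
\int\sigma'^{\,r}|\sigma|^{\alpha-r}d\xi\le\|\sigma'\|_\infty^{r-1}\int_{\sigma(\R)}|z|^{\alpha-r}dz<\infty .
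\]
So $\lambda$ is finite. It is smooth and strictly log-convex, being the Mellin transform of a measure that is not a point mass. It diverges at $\alpha$ by Fatou's lemma. This proves Lemma~\ref{lem:lambda}.

Let $n_R$ be defined by \eqref{eq:n}, with the integral restricted to
\[
\mathcal G_R=\{(\xi,u):\ \sigma'(\xi)\ge1/R,\ \ |\sigma(\xi)|\ge1/R,\ \ 1/R\le|u|\le R\}.
\]
It is supported in $[cR^{-2},CR^2]$. We apply the two estimates above to each part of the complement. The sets $\{\sigma'<1/R\}$ and $\{|u|<1/R\}$ contribute $O(R^{1-s})$ and $O(R^{\alpha-s})$ to $\int A^sdn$, and the other two contribute $O(R^{s-1-\alpha})$. Hence
\begin{equation}\label{eq:trunc}
\int A^s\,(n-n_R)(dA)\le CR^{-c}.
\end{equation}

Let $X=\sum u_i$. Define random weights $(A_i)$ as follows. With probability $\Gamma_b$ they all vanish. Otherwise $A_i=u_i\sigma'(X)/\sigma(X)$, under the measure $\Gamma_W|\sigma(X)|^\alpha\,\Prob$, which has mass $1-\Gamma_b$. By Mecke's formula, the non-zero $|A_i|$ have intensity $n$. Attach independent copies of $(A_i)$ to the vertices of the infinitely branching rooted tree, and let $A_v$ be the product of the weights along the path to $v$. Then, for $\phi\ge0$ with $\phi(0)=0$,
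\begin{equation}\label{eq:many}
\E\sum_{|v|=k}\phi(|A_v|)=\lambda^k\,\E\big[e^{-sS_k}\phi(e^{S_k})\big].
\end{equation}
Here $S_k$ is the random walk whose step is $\log A$ under $\lambda^{-1}A^sn(dA)$. The step has exponential moments near zero and variance $\varsigma^2$. Its mean is zero if $s<2$, and non-positive if $s=2$.

\subsection{Paths, and proof of Lemma~\ref{lem:pointwise}}
Fix $x\ne y$ and write $\Delta_L=\Delta_L(x,y)$. We represent $(T_L(x),T_L(y))$ as $(I(f_L),I(g_L))$, where $f_L,g_L$ are unit vectors of a space $L^\alpha(m_L)$. The measure $m_0$ is $\Gamma_b\delta_*$ plus a multiple of the uniform measure on $\Sd$. We set $f_0=g_0=1$ at the atom $*$, and $f_0=\langle\cdot,x\rangle$, $g_0=\langle\cdot,y\rangle$ on $\Sd$. Next, $m_{L+1}=\Gamma_b\delta_*+\Gamma_W\Prob$, where $\Prob$ carries the stable integral on $L^\alpha(m_L)$. Let
\[
\mathcal Tf=1\ \text{ at }*,\qquad \mathcal Tf=\sigma(I(f))\ \text{ elsewhere}.
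\]
By the calibration, $\mathcal T$ maps unit vectors to unit vectors. By \eqref{eq:rec} we may take $f_{L+1}=\mathcal Tf_L$ and $g_{L+1}=\mathcal Tg_L$. Thus $\Delta_L=\|f_L-g_L\|_\alpha$. By isotropy, $(f_L,g_L)$ and $(g_L,f_L)$ have the same distribution under $m_L$.

Let $\Phi(z)=\sgn(z)|z|^{\alpha/s}$ be the Mazur map, and set
\[
F_L=\Phi(f_L),\qquad G_L=\Phi(g_L),\qquad H_L=\|F_L-G_L\|_s^s\le2^s .
\]
Since $|f-g|\le C|F-G|(|F|+|G|)^{s/\alpha-1}$, H\"older's inequality gives
\begin{equation}\label{eq:DH}
\Delta_L\le CH_L^{1/s}.
\end{equation}

Fix a depth $\ell$ and write $F,G$ for $F_\ell,G_\ell$. For $\tau\in[0,1]$ put
\[
\nu(\tau)=\|(1-\tau)F+\tau G\|_s,\qquad F^0(\tau)=\frac{(1-\tau)F+\tau G}{\nu(\tau)},\qquad F^k(\tau)=\Phi\,\mathcal T^k\,\Phi^{-1}F^0(\tau).
\]
The path $F^k$ joins $F_{\ell+k}$ to $G_{\ell+k}$ on the unit sphere of $L^s(m_{\ell+k})$. Because of the atom, $\Gamma_b^{1/s}\le\nu\le1$. The map $z\mapsto\sgn(z)|z|^{s-1}$ is H\"older continuous of order $s-1$, so the derivative of $\nu^s$ oscillates by at most $CH_\ell$. That derivative vanishes somewhere, since $\nu(0)=\nu(1)$. Therefore
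\begin{equation}\label{eq:nu}
|\dot\nu|+|1-\nu|\le CH_\ell .
\end{equation}
Let $\eta^k(\tau)=\dot F^k(\tau)/F^k(\tau)$, regarded as a random variable under the probability measure $|F^k(\tau)|^sm_{\ell+k}$. Differentiating $\|F^0\|_s^s=1$ shows that $\eta^0(\tau)$ is centered. By \eqref{eq:nu}, $\E|\eta^0(\tau)|^s\le CH_\ell$.

\begin{lemma}\label{lem:path}
The path $F^k$ has a version that is absolutely continuous in $\tau$. For almost every $\tau$, the variable $\eta^k(\tau)$ has the law of $\sum_{|v|=k}A_v\eta_v$, where the $\eta_v$ are independent copies of $\eta^0(\tau)$, independent of the weights. Moreover
\begin{equation}\label{eq:nonexp}
\E|\eta^k(\tau)|^s\le C\lambda^kH_\ell,\qquad H_{\ell+k}\le C\lambda^kH_\ell .
\end{equation}
\end{lemma}

\begin{proof}
We argue by induction on $k$. Suppose that $f(\tau)=\Phi^{-1}F^k(\tau)$ is absolutely continuous in $L^\alpha$, with $\dot f=(s/\alpha)f\eta^k$; this holds for $k=0$. As $I$ is bounded and linear, $X(\tau)=I(f(\tau))$ has an absolutely continuous version, with derivative $I(\dot f(\tau))$. Comparing characteristic functions,
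\[
(X,\dot X)\overset{d}{=}\Big(\sum u_i,\ \frac s\alpha\sum u_i\eta^k_i\Big),
\]
where the $\eta_i^k$ are independent copies of $\eta^k$. The chain rule gives $\eta^{k+1}=(\alpha/s)\dot X\sigma'(X)/\sigma(X)$ away from the atom. By the definition of the weights, this variable has the law of $\sum A_i\eta^k_i$, which yields the tree formula.

The von Bahr--Esseen inequality, applied conditionally on the weights, and \eqref{eq:many} give the first bound in \eqref{eq:nonexp}. Hence the derivatives of $\mathcal Tf(\tau)$ and of $F^{k+1}(\tau)$ are bounded in $L^\alpha$ and in $L^s$ respectively, and both paths are absolutely continuous. For the second path, truncate $\Phi'$ and use dominated convergence. Finally,
\[
H_{\ell+k}\le\int_0^1\|\dot F^k(\tau)\|_s^s\,d\tau=\int_0^1\E|\eta^k(\tau)|^s\,d\tau .\qedhere
\]
\end{proof}

Lemma~\ref{lem:pointwise} follows from \eqref{eq:DH} and \eqref{eq:nonexp}.

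\subsection{Proof of the upper bound in Theorem~\ref{th:window}}
Here $s<2$ and $\lambda=e^\eps$. We record the scales at which the two inputs differ. Let $\mu_L$ be the image of the measure $|F_L-G_L|^sm_L$ under the map
\[
\log\frac{|F_L-G_L|}{\max(|F_L|,|G_L|)} .
\]
It has mass $H_L$ and is supported in $(-\infty,\log2]$. The linear evolution of Lemma~\ref{lem:path} does not respect this support. The next lemma shows that the mass which it carries far beyond $\log 2$ is lost.

\begin{lemma}\label{lem:reset}
Let $R\ge8$, and let $\phi:\R\to[0,1]$ be continuous or the indicator of an interval. Put $\phi_R(z)=\sup\{\phi(z'):z'\le\log2,\ |z'-z|\le2\log R\}$, with $\sup\emptyset=0$. Then
\[
\int\phi\,d\mu_{\ell+k}\le\int_0^1\E\big[|\eta^k(\tau)|^s\,\phi_R(\log|\eta^k(\tau)|)\big]d\tau+CR^{1-s}\lambda^kH_\ell .
\]
\end{lemma}

\begin{proof}
Let $\zeta:[0,1]\to\R$ be absolutely continuous. Set $\rho=|\zeta(1)-\zeta(0)|$, which we may assume positive, and $r=\max(|\zeta(0)|,|\zeta(1)|)$. Put
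\[
\mathcal E=\int|\dot\zeta|^s\ge\rho^s,\qquad Q=\int|\dot\zeta|^s\,\mathbf 1\{R^{-2}\rho/r\le|\dot\zeta/\zeta|\le R^2\rho/r\}.
\]
Let $J$ be the set of points between $\zeta(0)$ and $\zeta(1)$ with modulus at least $r/R$. If $\rho\le r/2$, no point is excluded. Otherwise the excluded length is at most $4\rho/R$. So
\[
\rho(1-4/R)\le|J|\le\int|\dot\zeta|\,\mathbf 1\{\zeta\in J\}.
\]
The times at which $|\dot\zeta|<\rho/R$ contribute at most $\rho/R$. Those at which $|\dot\zeta|>R\rho$ contribute at most $(R\rho)^{1-s}\mathcal E$. The remaining times satisfy the condition in $Q$, and contribute at most $Q^{1/s}$. Multiplying by $\rho^{s-1}$, we get $\rho^s\le\rho^{s-1}Q^{1/s}+6R^{1-s}\mathcal E$. By Young's inequality,
\[
\rho^s\le Q+12R^{1-s}\mathcal E .
\]
Apply this to $\zeta=F^k$, multiply by $\phi(\log(\rho/r))$, integrate against $m_{\ell+k}$, and use \eqref{eq:nonexp}.
\end{proof}

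We need a subadditivity property. Let $\psi$ be even, with $\psi(0)=0$ and with $w\mapsto\psi(\sqrt w)$ increasing and concave. For independent symmetric $Y_v$, Jensen's inequality over the signs gives
\begin{equation}\label{eq:subadd}
\E\psi\Big(\sum Y_v\Big)\le\E\psi\Big(\Big(\sum Y_v^2\Big)^{1/2}\Big)\le\sum\E\psi(Y_v).
\end{equation}
Suppose in addition that $\psi(z)/z$ is non-decreasing for $z>0$. Then the convex function $\int_0^{|z|}\psi(w)w^{-1}dw$ lies between $\psi/2$ and $\psi$. By symmetrization, the two ends of \eqref{eq:subadd} compare up to a factor $8$ for variables that are only centered.

We apply this with $\psi(z)=\min(b_1^{s-2}z^2,|z|^s,b_2^{s-1}|z|)$, where $0<b_1<b_2$. The ratio $\psi(z)/|z|^s$ equals $1$ on $[b_1,b_2]$, and it decays exponentially in $\log|z|$ on both sides. By the Berry--Esseen theorem, $\sup_z\Prob(S_k\in[z,z+1])\le C/\sqrt k$. Hence Lemma~\ref{lem:path} and \eqref{eq:many} yield
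\begin{equation}\label{eq:crude}
\E\big[|\eta^k(\tau)|^s;\ b_1\le|\eta^k(\tau)|\le b_2\big]\le C\lambda^kH_\ell\,\frac{1+\log(b_2/b_1)}{\sqrt k}.
\end{equation}
Lemma~\ref{lem:reset}, with $\phi=1$ and $\ell=0$, now gives
\[
H_k\le b_1^s+C\lambda^k\Big(R^{1-s}+\frac{1+\log(2R^2/b_1)}{\sqrt k}\Big).
\]
Consequently:
\begin{equation}\label{eq:start}
\text{for every $h>0$ there is $\ell_0$ such that $H_{\ell_0}\le h$ whenever $0\le\eps\le1/\ell_0$.}
\end{equation}

To obtain the exact constant we may lose only a factor $1+o(1)$ in each block of layers. Fix $a_-\in(0,a)$, and choose $\omega\in(0,\pi)$ with $\varsigma^2\omega^2/2>a_-$. Let $\varphi:\R\to(0,1]$ be smooth, constant near $\pm\infty$, and equal to $\cos(\omega(z+\frac12))$ on $[-1,0]$. Put $B_K=Ke^{-sK}$. We say that $\mathcal P(K)$ holds at depth $\ell$ if
\[
\int\varphi(z/K)\,\mu_\ell(dz)\le B_K\qquad\text{and}\qquad\mu_\ell((-\log K,\infty))\le K^{(1-s)/2}B_K .
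\]

\begin{lemma}\label{lem:block}
There are $t,K_0>0$ with the following property. Let $K\ge K_0$, $k=\lceil tK^2\rceil$ and
\[
K\le K'\le K+\frac ks\Big(\frac{a_-}{K^2}-\eps\Big).
\]
If $\mathcal P(K)$ holds at depth $\ell$, then $\mathcal P(K')$ holds at depth $\ell+k$.
\end{lemma}

\begin{proof}
The walk is centered and $\E|S_k|^3\le Ck^{3/2}$. By Taylor's formula, for $z\in[-1,0]$ and large $K$,
\[
\E\varphi(z+S_k/K)\le\varphi(z)\big(1-\tfrac12\varsigma^2\omega^2t+Ct^{3/2}\big).
\]
Fix $t$ so small that the last factor, which we call $\varrho$, lies in $(0,e^{-a_-t})$. Below, $o(\cdot)$ refers to $K\to\infty$, uniformly in everything else. The hypotheses imply $\lambda^k\le C$, $K'-K\le C$ and $H_\ell\le CB_K$.

Let $\psi(z)=|z|^s\varphi(K^{-1}\log|z|)$. Since $s<2$ and $\inf\varphi>0$, the function $\psi(\sqrt w)$ is increasing and concave for large $K$. Also
\begin{equation}\label{eq:lip}
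|\psi(z)-\psi(z')|\le C|z-z'|(|z|+|z'|)^{s-1}.
\end{equation}
We have $\sup_z|\varphi(z/K')-\varphi(z/K)|\le C/K$. So Lemma~\ref{lem:reset}, with $R=K$, gives
\begin{equation}\label{eq:step1}
\int\varphi(z/K')\,\mu_{\ell+k}(dz)\le\int_0^1\E\psi(\eta^k(\tau))\,d\tau+o(B_K).
\end{equation}

We next replace $\eta^0(\tau)$ by a symmetric variable. Let $\bar F=(F+G)/2$, and consider the set $\mathcal S=\{0<|G-F|\le\max(|F|,|G|)/K\}$. On $\mathcal S$ put $w=(G-F)/\bar F$, so that $|w|\le2/K$ and $\nu F^0=\bar F(1+(\tau-\frac12)w)$. By \eqref{eq:nu},
\[
q:=(1-2/K)\,|\bar F|^s/|F^0(\tau)|^s\in[1-C/K,\,1]\qquad\text{on }\mathcal S.
\]
Enlarge the probability space $|F^0(\tau)|^sm_\ell$. On $\mathcal S$, let $\zeta=w$ with probability $q$; in all other cases let $\zeta=0$. Away from the origin, the law of $\zeta$ is the image under $w$ of $(1-2/K)|\bar F|^s\mathbf 1_{\mathcal S}\,m_\ell$. It is symmetric, because $(F,G)$ is exchangeable. Furthermore,
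\[
\E\psi(\zeta)\le\int\varphi(z/K)\,\mu_\ell(dz)+o(B_K)\le(1+o(1))B_K .
\]
Now $\eta^0=(G-F)/(\nu F^0)-\dot\nu/\nu$, and on $\mathcal S$ the first term is $w(1+O(1/K))$. Hence \eqref{eq:nu} and the second half of $\mathcal P(K)$ give
\[
\E|\eta^0-\zeta|^s\le C\big(H_\ell^s+H_\ell/K+\mu_\ell((-\log K,\infty))\big)=o(B_K).
\]
The difference $\eta^0-\zeta$ is centered, so the von Bahr--Esseen inequality gives $\E|\sum A_v(\eta_v-\zeta_v)|^s=o(B_K)$. By \eqref{eq:lip} and H\"older's inequality, followed by \eqref{eq:subadd} and \eqref{eq:many},
\[
\E\psi(\eta^k(\tau))\le\E\psi\Big(\sum_{|v|=k}A_v\zeta_v\Big)+o(B_K)
\le\lambda^k\,\E\Big[|\zeta|^s\varphi\Big(\frac{\log|\zeta|+S_k}{K}\Big)\Big]+o(B_K).
\]
The event $|\zeta|<e^{-K}$ contributes at most $Ce^{-sK}=o(B_K)$. On its complement, $K^{-1}\log|\zeta|\in[-1,0]$. Therefore \eqref{eq:step1} is at most $\lambda^k(\varrho+o(1))B_K$. Since $B_{K'}\ge\lambda^ke^{-a_-k/K^2}B_K$, the first half of $\mathcal P(K')$ follows.

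For the second half, Lemma~\ref{lem:reset} with $R=K$ and \eqref{eq:crude} give
\[
\mu_{\ell+k}((-\log K',\infty))\le CB_K\big(K^{-1}\log K+K^{1-s}\big)=o\big(K^{(1-s)/2}B_{K'}\big).\qedhere
\]
\end{proof}

We can now conclude. By \eqref{eq:start} there is $\ell_0$ such that $\mathcal P(K_0)$ holds at depth $\ell_0$ for all small $\eps$. Let $c_1=\sqrt{a/a_-}$. For small $\eps$, define $\ell_1$ by $K_\eps(\ell_1)=c_1K_0$, and set $k_\ell=K_\eps(\ell-\ell_0+\ell_1)/c_1$ for $\ell\ge\ell_0$. By concavity, for every $j\geq0$,
\[
0\le s(k_{\ell+j}-k_\ell)\le j\,(a_-/k_\ell^2-\eps).
\]
So Lemma~\ref{lem:block} shows that $\mathcal P(k_\ell)$ holds at the ends of successive blocks. Inside a block we use \eqref{eq:nonexp}. We obtain $H_L\le Ck_Le^{-sk_L}$ for all $L\ge\ell_0$. By concavity again, $K_\eps(L)\le c_1k_L+C$. Finally, $K_\eps(L)\to\infty$ in the limit \eqref{eq:window}. The upper bound follows from \eqref{eq:DH} on letting $a_-\uparrow a$. No constant depends on $x$ or $y$.

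\subsection{A lower bound for one layer}
In this subsection $s_*\le2$ is arbitrary. Let $\eta_L=(g_L-f_L)/f_L$, under the probability measure $|f_L|^\alpha m_L$. Then $\E|\eta_L|^\alpha=\Delta_L^\alpha$, and
\[
(T_L(x),\,T_L(y)-T_L(x))\overset{d}{=}(X,D):=\Big(\sum u_i,\ \sum u_i\eta_{L,i}\Big),
\]
with independent copies $\eta_{L,i}$ of $\eta_L$. The variable $\eta_{L+1}$ vanishes with probability $\Gamma_b$. Otherwise it equals $(\sigma(X+D)-\sigma(X))/\sigma(X)$, under the measure $\Gamma_W|\sigma(X)|^\alpha\Prob$.

Write $[z]_\theta=\max(-\theta,\min(z,\theta))$, and set
\[
V_L(\theta)=\Var([\eta_L]_\theta),\qquad \overline V_L(\theta)=\E[\eta_L]_\theta^2 .
\]
The function $V_L$ is non-decreasing, because so is $\theta\mapsto|[z]_\theta-[z']_\theta|$. Since $\Prob(\eta_L=0)\ge\Gamma_b$, we have
\begin{equation}\label{eq:V}
\Gamma_b\overline V_L(\theta)\le V_L(\theta)\le\overline V_L(\theta)\le\theta^{2-\alpha}\Delta_L^\alpha .
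\end{equation}
It follows that, for all $A>0$,
\begin{equation}\label{eq:VA}
\Gamma_b\min(A^2,1)\overline V_L(\theta)\le A^2V_L(\theta/A)\le\max(A^2,1)\overline V_L(\theta).
\end{equation}
Choose a compact set on which $\sigma\ne0$, and which $X$ misses with probability at most $\frac12\Prob(|Z|\ge1)$. When $X$ lies in it and $|D|\ge\Delta_L$, we have $|\eta_{L+1}|\ge c\Delta_L$, since $\sigma'>0$ and $\Delta_L\le2$. Thus $\Prob(|\eta_{L+1}|\ge c\Delta_L)\ge c$, and
\begin{equation}\label{eq:seed}
\Delta_{L+1}\ge c\Delta_L,\qquad V_{L+1}(\theta)\ge c\min(\theta,\Delta_L)^2 .
\end{equation}

\begin{lemma}\label{lem:lower}
If $R$ is large enough, $\theta\le R^{-4}$ and $\Delta_L\le\theta R^{-8}$, then
\[
V_{L+1}(\theta)\ge(1-C/R)\int A^2\,V_L(\theta/A)\,n_R(dA).
\]
\end{lemma}

\begin{proof}
Put $\Psi_\xi(z)=[(\sigma(\xi+z)-\sigma(\xi))/|\sigma(\xi)|]_\theta$, a non-decreasing function of $z$. We condition on $u=(u_i)$, which determines $X$. By the law of total variance and Bessel's inequality,
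\begin{equation}\label{eq:bessel}
V_{L+1}(\theta)\ge\Gamma_W\,\E\Big[|\sigma(X)|^\alpha\sum_i\Var\big(\E[\Psi_X(D)\mid u,\eta_{L,i}]\ \big|\ u\big)\Big].
\end{equation}
Suppose that $(\xi,u_i)\in\mathcal G_R$, and let $e=\sigma'(\xi)/|\sigma(\xi)|\in[c/R,CR]$. For $|z|\le\theta/e\le CR^{-3}$ we have $|\sigma'(\xi+z)/\sigma'(\xi)-1|\le1/R$. So on $|z|\le(1-1/R)\theta/e$ the truncation is inactive, and $\Psi_\xi'\ge(1-1/R)e$. Let $\theta_1=(1-2/R)\theta$. If $|z_0|\le c\theta R^{-2}$ and $z>z'$, it follows that
\[
\Psi_\xi(z_0+z)-\Psi_\xi(z_0+z')\ge(1-1/R)\big([ez]_{\theta_1}-[ez']_{\theta_1}\big).
\]
For any other $z_0$ the left side is non-negative. Take $z_0=D-u_i\eta_{L,i}$, and write the variance as half the mean square difference of two independent copies. If $(X,u_i)\in\mathcal G_R$, the $i$-th variance in \eqref{eq:bessel} is then at least
\[
(1-1/R)^2\,q_i^2\,A_i^2\,V_L(\theta_1/|A_i|),\qquad q_i=\Prob\big(|D-u_i\eta_{L,i}|\le c\theta R^{-2}\ \big|\ u\big).
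\]
We apply Mecke's formula. It turns $q_i$ into $q=\Prob(|D|\le c\theta R^{-2}\mid u)$, and
\[
\E(1-q^2)\le2\,\Prob(|D|>c\theta R^{-2})\le C(R^2\Delta_L/\theta)^\alpha\le CR^{-6\alpha}.
\]
We have $\Pi(|u|\ge1/R)\le CR^\alpha$ and $A\le CR^2$ on $\mathcal G_R$. By \eqref{eq:VA}, replacing $q$ by $1$ costs at most $CR^{4-5\alpha}\overline V_L(\theta)$. Hence
\[
V_{L+1}(\theta)\ge(1-1/R)^2\int A^2V_L(\theta_1/A)\,n_R(dA)-C\,\overline V_L(\theta)/R .
\]
Since $|[z]_\theta-[z]_{\theta_1}|\le(2/R)|[z]_\theta|$, \eqref{eq:V} gives $V_L(\theta_1/A)\ge(1-C/R)V_L(\theta/A)$. By \eqref{eq:VA} the integral in the statement is at least $c\overline V_L(\theta)$, so it absorbs the last term.
\end{proof}

Set $W_L(z)=e^{(s-2)z}V_L(e^z)$. The conclusion of Lemma~\ref{lem:lower}, for $\theta=e^z$, reads
\begin{equation}\label{eq:W}
W_{L+1}(z)\ge(1-C/R)\int W_L(z-\log A)\,A^s\,n_R(dA).
\end{equation}
By \eqref{eq:trunc}, the measure $\lambda^{-1}A^sn_R(dA)$ describes one step of the walk $S$, which is discarded with probability at most $CR^{-c}$.

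\subsection{Proof of the lower bound in Theorem~\ref{th:window}}
Again $s<2$ and $\lambda=e^\eps$. Fix $\delta\in(0,1/10)$ and put $a_+=(1+\delta)(1-2\delta)^{-2}a$. Consider the intervals
\[
\mathcal I=(-1+\delta,-\delta),\qquad \mathcal J=[-1+2\delta,-1+5\delta],\qquad \mathcal J'=[-1+3\delta,-1+4\delta],
\]
and define $M_\ell(K)=\inf\{W_\ell(z):z/K\in\mathcal J'\}$.

Take a Brownian motion with variance $\varsigma^2$ per unit time, started in $\mathcal J$. The probability that it stays in $\mathcal I$ until time $t$ and ends inside $\mathcal J'$ is at least $c_\delta\exp(-at/(1-2\delta)^2)$ for large $t$, by the eigenfunction expansion. Fix $t$ such that this bound exceeds $2e^{-a_+t}$.

Let $K$ be large, $k=\lceil tK^2\rceil$ and $R=e^{\delta K/8}$. If $\Delta_i\le e^{-K}$, then \eqref{eq:W} holds at depth $i$ for all $z\in K\mathcal I$. Over $k$ steps, both the factor $(1-C/R)^k$ and the probability that no step is discarded tend to one as $K\to\infty$. We iterate \eqref{eq:W} and apply Donsker's theorem, which is uniform over starting points in $\mathcal J$. Note that $K'\mathcal J'\subset K\mathcal J$ when $K\le K'\le(1+\delta)K$. For such $K'$ we obtain
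\begin{equation}\label{eq:lowblock}
M_{\ell+k}(K')\ge e^{k(\eps-a_+/K^2)}M_\ell(K),\qquad\text{provided that }\Delta_i\le e^{-K}\text{ for }\ell\le i<\ell+k.
\end{equation}
Similarly, let $z_K$ be the midpoint of $K\mathcal J'$. The walk started there stays in $K\mathcal J'$ for $k$ steps with probability bounded below. So, for $j\le k$,
\begin{equation}\label{eq:lowshort}
W_{\ell+j}(z_K)\ge c\,M_\ell(K),\qquad\text{provided that }\Delta_i\le e^{-K}\text{ for }\ell\le i<\ell+j .
\end{equation}

Let $c_2=(1+\delta)\sqrt{a_+/a}$ and $k_i=c_2K_\eps(i)+K_1$. Here $K_1$ is a large constant, which also satisfies $\Delta_0\ge e^{-K_1}$. From $s K_\eps'\le a/K_\eps^2$ we get $K_\eps(\ell+k)^3\le K_\eps(\ell)^3+3ak/s$. For $k=\lceil tk_\ell^2\rceil$ and $K_1$ large, this yields
\[
k_{\ell+k}\le(1+\delta)k_\ell,\qquad K_\eps(\ell+k)\le k_\ell\sqrt{a/a_+}\,.
\]
By concavity,
\begin{equation}\label{eq:barrier}
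s(k_{\ell+k}-k_\ell)\ge k\big(a/K_\eps(\ell+k)^2-\eps\big)\ge k\,(a_+/k_\ell^2-\eps).
\end{equation}

Fix $L$ and suppose that $\Delta_L<e^{-k_L}$, since otherwise the bound below already holds. Let $\ell'-1$ be the last depth $i<L$ with $\Delta_i\ge e^{-k_i}$. By \eqref{eq:seed}, $V_{\ell'}(\theta)\ge ce^{-2k_{\ell'}}$ for $\theta\ge e^{-k_{\ell'}}$. Therefore
\[
e^{sk_{\ell'}}M_{\ell'}(k_{\ell'})\ge c\,e^{-4\delta k_L}.
\]
For $\ell'\le i\le L$ we have $\Delta_i<e^{-k_i}$. Cut $[\ell',L]$ into blocks, giving length $\lceil tk_\ell^2\rceil$ to the block that starts at $\ell$. By \eqref{eq:lowblock} and \eqref{eq:barrier}, the quantity $e^{sk_\ell}M_\ell(k_\ell)$ does not decrease across a complete block. Let $\ell$ be the start of the last, incomplete block, and let $z=z_{k_\ell}\le-(1-4\delta)k_\ell$. By \eqref{eq:V} and \eqref{eq:lowshort},
\[
\Delta_L^\alpha\ge e^{(\alpha-s)z}W_L(z)\ge c\exp\big\{(s-\alpha)(1-4\delta)k_\ell-sk_\ell-4\delta k_L\big\}\ge c\,e^{-(\alpha+8\delta)k_L}.
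\]
The constants are uniform in $L$ and in small $\eps$, and $c_2\to1$ as $\delta\to0$. This proves \eqref{eq:window}. The two special cases follow from $K_0(L)=(3aL/s)^{1/3}$ and $K_\eps(\infty)=\sqrt{a/\eps}$, where $K_0(L)$ is $K_\eps(L)$ at $\eps=0$.

\subsection{Proofs of Corollary~\ref{cor} and of Propositions~\ref{prop:unfrozen} and~\ref{prop:high}}
\begin{proof}[Proof of Corollary~\ref{cor}]
The scale of a symmetric stable variable is a fixed multiple of its $L^1$ norm. By isotropy and the triangle inequality, the scale of $T_L(x)-\overline T_L$ lies between $\frac12\Delta_L(x,N)$ and $\sup_y\Delta_L(x,y)$. So in both cases the variable has the law of $\Delta Z$, with $\log\Delta\sim-(3aL/s)^{1/3}$. A set that stays away from the origin has probability at most $C\Delta^\alpha$. A non-empty open set has probability at least $c\Delta^\alpha$, and a neighbourhood of the origin has probability tending to one.
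\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unfrozen}]
Here $s=2$ and $\lambda=1$. Choose $\gamma>0$ with $\lambda(2+\gamma)<1$, so that $e^{\gamma S_k}$ is a supermartingale. Let $R$ be a power of $L$, so large that $(1-C/R)^L\ge1/2$ and that some step among $L$ is discarded with probability at most $1/4$. Put
\[
\theta_+=R^{-4},\qquad\theta_-=\theta_+L^{-2/\gamma},\qquad\delta=\theta_-R^{-8}.
\]
For large $L$ we have $\Delta_0\ge\delta$. If $\Delta_L<\delta$, let $\ell-1$ be the last depth before $L$ at which $\Delta_i\ge\delta$. By \eqref{eq:seed}, $V_\ell(\theta)\ge c\delta^2$ for $\theta\ge\theta_-$. Since $V_i$ is non-decreasing, we may iterate \eqref{eq:W} along the walk $\log\theta_+-S$, reflected at $\log\theta_+$. This walk goes below $\log\theta_-$ only if $S_j-S_i>\log(\theta_+/\theta_-)$ for some $i<j\le L$. By Doob's inequality this has probability at most $L\cdot L^{-2}$. Hence $V_L(\theta_+)\ge c\delta^2$, and \eqref{eq:V} gives $\Delta_L^\alpha\ge c\delta^2$.
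\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:high}]
By \eqref{eq:many} and Chebyshev's inequality,
\[
\int\min\big((A_1\cdots A_k)^2,1\big)\,dn^{\otimes k}=\lambda^k\,\E\min\big(e^{(2-s)S_k},e^{-sS_k}\big)\ge\tfrac12\lambda^ke^{-C\sqrt k}.
\]
When $s=2$ we have used that the drift is non-positive. Since $\lambda>1$, we can choose $k$, and then $R$, such that the same integral for $n_R^{\otimes k}$ exceeds $2\Gamma_b^{-1}(1-C/R)^{-k}$. The measure $n_R$ has compact support in $(0,\infty)$. So Lemma~\ref{lem:lower} and \eqref{eq:VA} provide $\theta,\delta>0$ such that $V_{\ell+k}(\theta)\ge2V_\ell(\theta)$ whenever $\Delta_i\le\delta$ for $\ell\le i<\ell+k$.

Now $V_\ell(\theta)\le\theta^2$, and $V_\ell(\theta)>0$ for $\ell\ge1$ by \eqref{eq:seed}. Hence $\Delta_i>\delta$ for some $i$. After any such depth, \eqref{eq:seed} gives $V_{i+1}(\theta)\ge c$, so the next such depth comes within a bounded number of layers. In between we use $\Delta_{i+1}\ge c\Delta_i$.
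\end{proof}

\subsection{Proof of Theorem~\ref{th:uniform}}
Write $h_\ell=\sigma(T_\ell)$. By \eqref{eq:rec} we may realize the next field as
\begin{equation}\label{eq:series}
T_{\ell+1}(x)=b+\sum_iw_i\,h_{\ell,i}(x).
\end{equation}
Here $b$ is a bias, $(w_i)$ is a Poisson process with intensity $\Gamma_W\Pi$ listed by decreasing modulus, and the $h_{\ell,i}$ are independent copies of $h_\ell$. Let $[\,\cdot\,]_\gamma$ now denote the H\"older seminorm of order $\gamma$ on $\Sd$, so that $[\,\cdot\,]_0$ is the oscillation. We begin with a rough modulus of continuity, which holds in every regime.

\begin{lemma}\label{lem:holder}
Each $T_L$ has a continuous version. With $\gamma_0=e^{-2}$, one has $\E[h_L]_{\gamma_0}^\alpha\le(CL)^{CL}$ for $L\ge1$. Moreover, for $0\le\gamma'<\gamma\le1$ and $1/2\le r<\alpha$,
\begin{equation}\label{eq:chain}
\E[T_{\ell+1}]_{\gamma'}^r\le C(\alpha-r)^{-1}(\gamma-\gamma')^{-3}\big(\E[h_\ell]_\gamma^\alpha\big)^{r/\alpha}.
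\end{equation}
\end{lemma}

\begin{proof}
Condition on the $|w_i|$ and the $h_{\ell,i}$ in \eqref{eq:series}. The increments of $T_{\ell+1}$ are then sub-Gaussian, with variance proxy $\Sigma^2\|x-y\|^{2\gamma}$, where $\Sigma^2=\sum w_i^2[h_{\ell,i}]_\gamma^2$. Dyadic chaining gives a continuous version, and bounds the conditional $L^2$ norm of $[T_{\ell+1}]_{\gamma'}$ by
\[
C\Sigma\sum_{j\ge1}\sqrt j\,2^{-j(\gamma-\gamma')}\le C\Sigma(\gamma-\gamma')^{-3/2}.
\]
By the mapping theorem, $\Sigma$ has the law of $(\E[h_\ell]_\gamma^\alpha)^{1/\alpha}(\sum w_i^2)^{1/2}$. The last factor has a tail of order $z^{-\alpha}$. This proves \eqref{eq:chain}.

Let $\vartheta=1/(L+2)$. As $\sigma$ is bounded and Lipschitz, $[\sigma(T)]_{(1-\vartheta)\gamma}\le C[T]_\gamma^{1-\vartheta}$. Let $\Lambda_\ell$ be the $\alpha$-th moment of the seminorm of $h_\ell$ of order $(1-\vartheta)^{2\ell+1}$. Since $T_0$ is affine, $\Lambda_0\le C/\vartheta$. For $\ell\le L$ these orders are at least $\gamma_0$. So \eqref{eq:chain}, with $r=(1-\vartheta)\alpha$ and $\gamma'=(1-\vartheta)\gamma$, gives $\Lambda_{\ell+1}\le C\vartheta^{-4}(1+\Lambda_\ell)$ for $\ell<L$.
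\end{proof}

Put $\chi=\Phi\circ\sigma$. The next inequality controls the effect of a single neuron, however large its change.

\begin{lemma}\label{lem:single}
For all real $z_0,z_1$,
\[
\Gamma_W\int\E\big|\chi(Z+wz_1)-\chi(Z+wz_0)\big|^s\,\Pi(dw)\le\lambda\,|\Phi(z_1)-\Phi(z_0)|^s .
\]
\end{lemma}

\begin{proof}
Let $z(\tau)=\Phi^{-1}((1-\tau)\Phi(z_0)+\tau\Phi(z_1))$. By Jensen's inequality and the substitution $u=wz(\tau)$, the left side is at most
\[
\int_0^1|z|^{\alpha-s}|\dot z|^s\,d\tau\ \cdot\ \Gamma_W\int|u|^s\,\E\chi'(Z+u)^s\,\Pi(du).
\]
The first factor equals $(s/\alpha)^s|\Phi(z_1)-\Phi(z_0)|^s$, and the second equals $(\alpha/s)^s\lambda$.
\end{proof}

An \emph{envelope} at depth $\ell$ is a pair of random variables $h^-\le h_\ell(N)\le h^+$, with values in the closure of $\sigma(\R)$. It is defined jointly with $h_\ell$ and does not depend on $x$. Its \emph{size} and its \emph{failure probability} are, respectively,
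\[
\Big(\E\sum_\pm|\Phi(h^\pm)-\Phi(h_\ell(N))|^s\Big)^{1/s}\qquad\text{and}\qquad\sup_{x\in\Sd}\Prob\big(h_\ell(x)\notin[h^-,h^+]\big).
\]
Since $\Phi^{-1}$ is Lipschitz on bounded sets, $\E(h^+-h^-)$ is at most $C$ times the size.

\begin{lemma}\label{lem:env}
Suppose that at depth $\ell$ there are two envelopes, of sizes at most $\delta$ and $\delta_1\le1/4$, and with failure probabilities at most $q$ and $q_1$. Let $M=\lceil\delta_1^{-1/2}\rceil$, $\beta=(2-\alpha)/(4\alpha s)$ and $t\ge1$. Then at depth $\ell+1$ there is an envelope with
\[
\text{size}\ \le\lambda^{1/s}\delta+Ct\,\delta_1^\beta,\qquad\text{failure probability}\ \le Mq+M^2q_1^2+e^{-t}.
\]
\end{lemma}

\begin{proof}
Realize both envelopes jointly with $h_\ell$. In \eqref{eq:series}, give each $h_i:=h_{\ell,i}$ its own copy $h_i^\pm$ of the first envelope and $\tilde h_i^\pm$ of the second. Let $X=T_{\ell+1}(N)$ and
\[
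Q=\sum_{i\le M}|w_i|(\tilde h_i^+-\tilde h_i^-)+C\sqrt t\,\Big(\sum_{i>M}w_i^2\Big)^{1/2}.
\]
Let $d^+\ge0$ and $d^-\le0$ be the largest and the smallest of the $2M$ numbers $w_i(h_i^\pm-h_i(N))$, $i\le M$. The new envelope is $\sigma(X+d^\pm\pm Q)$.

Fix $x$, and consider three bad events.
\begin{enumerate}
\item For some $i\le M$, the value $h_i(x)$ lies outside its first envelope. This has probability at most $Mq$.
\item For two indices $i\le M$, the value $h_i(x)$ lies outside its second envelope. By independence, this has probability at most $M^2q_1^2$.
\item The sum $\sum_{i>M}w_i(h_i(x)-h_i(N))$ exceeds the second term of $Q$ in modulus. By Hoeffding's inequality over the signs, this has probability at most $e^{-t}$, for a suitable $C$.
\end{enumerate}
Outside these events, $T_{\ell+1}(x)-X$ consists of one term lying in $[d^-,d^+]$, and a remainder of modulus at most $Q$. This proves the bound on the failure probability.

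We now bound the size. First ignore $Q$, and write $X_i=X-w_ih_i(N)$. Then
\[
\sum_\pm|\chi(X+d^\pm)-\chi(X)|^s\le\sum_{i\ge1}\sum_\pm\big|\chi(X_i+w_ih_i^\pm)-\chi(X_i+w_ih_i(N))\big|^s .
\]
In Mecke's formula, $X_i$ becomes a copy of $Z$ that is independent of the added point and of its marks. By Lemma~\ref{lem:single}, the expectation is at most $\lambda\delta^s$. Next, $|\chi(\xi\pm Q)-\chi(\xi)|^s\le C\min(Q,1)^\alpha\le CQ$ for every $\xi$, and
\[
\E Q\le CM\delta_1+C\sqrt t\,M^{1/2-1/\alpha}\le C\sqrt t\,\delta_1^{s\beta}.
\]
Minkowski's inequality completes the proof.
\end{proof}

We now prove the theorem, so $\lambda<1$. Fix $\gamma<\gamma_1<1/2$, let $L$ be large, and put
\[
k=\lceil\sqrt L/\log L\rceil,\qquad E_j=(\beta/2)^jL^{\gamma_1},\qquad t_j=(3/2)^jc_0L ,
\]
where $c_0>0$ is a small constant. Let $J$ be the least integer with $(3/2)^J\ge\log^2L$. Then $J=O(\log\log L)$ and $E_J\ge L^{\gamma_1}(\log L)^{-C}$. We claim that, for $j\le J$,
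\begin{equation}\label{eq:claim}
\begin{gathered}
\text{at every depth $\ell\in[L/2+jk,\,L]$ there is an envelope}\\
\text{of size at most $e^{-E_j}$ and failure probability at most $e^{-t_j}$.}
\end{gathered}
\end{equation}
For $j=0$ take $h_\ell(N)\pm e^{-c_0L}$, truncated to the closure of $\sigma(\R)$. Its size is at most $Ce^{-c_0\alpha L/s}$. By Lemma~\ref{lem:pointwise} and Markov's inequality, its failure probability is at most $C\lambda^{L/(2s)}e^{c_0L}$. This is less than $e^{-c_0L}$ when $c_0$ is small.

Assume \eqref{eq:claim} for some $j<J$, and let $\ell\in[L/2+(j+1)k,L]$. At depth $\ell-k$, start from the trivial envelope given by the endpoints of $\sigma(\R)$. Its size is bounded and it never fails. Apply Lemma~\ref{lem:env} $k$ times, with $t=2t_j$. At each step, the first envelope is the one just constructed, and the second is supplied by \eqref{eq:claim}. Since $k\gg E_0$ and $E_j\gg\log L$, the final size is at most
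\[
C\lambda^{k/s}+\frac{Ct_j\,e^{-\beta E_j}}{1-\lambda^{1/s}}\le e^{-E_{j+1}}.
\]
The final failure probability is at most $2kM^{k+1}e^{-2t_j}$. As $k\log M\le kE_0=o(L)$, this is less than $e^{-t_{j+1}}$. The claim follows.

Use \eqref{eq:claim}, with $j=J$ and $\ell=L$, on a net of $\Sd$ of mesh $r=\exp(-L\log^{3/2}L)$. The net has at most $Cr^{-d}$ points, while $t_J\ge c_0L\log^2L$. Between the points of the net we use Lemma~\ref{lem:holder}. Since $h_L$ is bounded,
\[
\E[h_L]_0^\alpha\le C\,\E[h_L]_0\le Ce^{-E_J}+Cr^{-d}e^{-t_J}+Cr^{\gamma_0}(CL)^{CL}\le Ce^{-E_J}.
\]
It remains to pass from $h_L$ to $T_{L+1}$. Let $\vartheta=L^{-2}$. The interpolation inequality $[h]_{\vartheta\gamma_0}\le[h]_0^{1-\vartheta}[h]_{\gamma_0}^\vartheta$ and H\"older's inequality give $\E[h_L]_{\vartheta\gamma_0}^\alpha\le Ce^{-E_J/2}$. We apply \eqref{eq:chain} to the first moment, with H\"older orders $0$ and $\vartheta\gamma_0$. For large $L$ we obtain
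\[
\E[T_{L+1}]_0\le CL^6e^{-E_J/4}\le\exp(-(L+1)^\gamma).
\]
This proves Theorem~\ref{th:uniform}.\qed

\end{document}
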